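\documentclass[twoside,12pt]{article}

\usepackage{times,amsmath,amssymb,amsthm,cite}

\newcommand{\subj}[1]{\par\noindent{\bf AMS Subject Classifications: }#1.}
\newcommand{\keyw}[1]{\par\noindent{\bf Keywords: }#1.}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}


\begin{document}

\title{\Large\bf Universal Composition Functionals for the Local Inverse Problem
of the Calculus of Variations on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the inverse problem for functionals obtained by composing a scalar
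function $H$ with delta and nabla integrals. We prove that, near any
nondegenerate solution on a compact time scale, every smooth system of $n$
second order dynamic equations is equivalent to the Euler--Lagrange equations
of a regular product of $n$ integrals. If the time scale has more than $n+1$
points, then the smooth functions $H$ that can replace the product are exactly
those whose gradient and Hessian have joint rank at least $n$ at some
noncritical point. On a finite time scale with $N+1\geq3$ points, for analytic
$H$ and generic analytic systems, the exact threshold for this rank is
$n-\lfloor n/N\rfloor$.
\end{abstract}

\subj{26E70, 34N05, 49K05, 49N45}

\keyw{calculus of variations, composition functionals, inverse problem, time scales}

% ------------------------------------------------

\section{Introduction}

Let $\T$ be a compact time scale with end points $a<b$. We ask when the solutions of a
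given system
\begin{equation}
\label{sys}
x^{\Delta\Delta}(t)=G(t,x(t),x^{\Delta}(t)),\qquad x(t)\in\R^n,
\end{equation}
are the extremals of a composition functional
\begin{multline}
\label{fun}
\mathcal L(x)=H\left(\int_a^b f_1(t,x^\sigma,x^\Delta)\Delta t,\ldots,
\int_a^b f_k(t,x^\sigma,x^\Delta)\Delta t,\right.\\
\left.\int_a^b f_{k+1}(t,x^\rho,x^\nabla)\nabla t,\ldots,
\int_a^b f_m(t,x^\rho,x^\nabla)\nabla t\right).
\end{multline}
The Euler--Lagrange equations of such functionals were obtained in \cite{CLP} for
the real line, in \cite{MT} for delta integrals, and by Dryl and Torres \cite{DT}
in the delta-nabla case. Products and quotients are the main examples in these works.

For a single integral on the real line, our question is the classical multiplier problem.
Every scalar equation is locally variational, by a theorem of Sonin and Darboux
\cite{Darboux}. Douglas \cite{Douglas} showed that this fails for $n=2$, and Kruglikov and
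Matveev \cite{KM} proved that a generic system is not variational for any $n\geq2$.
For the description of variational systems by closed two-forms we refer to
\cite{CPT,PMM} and, for difference equations, to \cite{BFFM}. On general time scales,
the works \cite{DMT,DT2,DT3} describe integrals with one prescribed extremal and give a
necessary condition of Helmholtz type. General systems are known to admit
variational principles if one adds unknown functions \cite{Bateman,GK} or uses an
integrating operator \cite{Tonti}. A functional \eqref{fun} has no additional unknown
function and contains only finitely many first order integrals. As far as we know,
its inverse problem has not been treated in the literature.

We show that a nonlinear $H$ can remove the obstructions of Douglas completely,
and we determine the functions $H$ that do so. The answer depends on one integer,
\begin{equation}
\label{rank}
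r(H):=\max\left\{\operatorname{rank}\big(\nabla H(z)\,\big|\,D^2H(z)\big):\ \nabla H(z)\neq0\right\}.
\end{equation}
All results concern regular functionals and functions that are $C^1$-close to a
nondegenerate solution (Definitions~\ref{def:nd} and \ref{def:var}). The length of $\T$
is arbitrary. The integrands depend on $\T$ and on the reference solution, and
the same integrands serve for all nearby boundary values.

Section~\ref{sec:prelim} contains the tools that we need, and Section~\ref{sec:main} the results.
If $r(H)\geq n$, then every smooth system is represented by a functional \eqref{fun};
if $\T$ is short, its solutions are moreover local minimizers (Theorem~\ref{thm:A}).
If $\T$ has $N+1$ points, $2\leq N\leq\infty$, and $r(H)<n-\lfloor n/N\rfloor$, then a generic
system is not represented (Theorem~\ref{thm:B}). For $N>n$ these two theorems characterize the
universal functions $H$; in particular, a quotient of two integrals is universal
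exactly when $n\leq2$ (Corollary~\ref{cor:univ}). For $N\leq n$ the bound $n-\lfloor n/N\rfloor$ is
attained, provided that $H$ is analytic and the system is analytic and generic
(Theorem~\ref{thm:C}). Examples are given in Section~\ref{sec:ex}.

% ------------------------------------------------

\section{Preliminaries}
\label{sec:prelim}

We use the notation of \cite{BP}. Throughout, $\T$ has $N+1$ points, where
$2\leq N\leq\infty$. We put $\mathcal X=C^1_{rd}(\T,\R^n)$, with its usual norm,
$\mathcal X_0=\{\eta\in\mathcal X:\eta(a)=\eta(b)=0\}$, and
$[x](t)=(t,x^\sigma(t),x^\Delta(t))$. The arguments of an integrand are called $(t,y,v)$.

Let $u(t,w)$ be defined for $w$ in a ball of fixed radius, whose center $w_0(t)$ is either
zero or given by a reference solution. We call $u$ \emph{rd-smooth} if
$t\mapsto u(t,w_0(t)+\cdot)$ is rd-continuous in every $C^j$ norm. The terms
\emph{ld-smooth} and \emph{$C^1_{rd}$-smooth} are defined in the same way. These classes are
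stable under differentiation and integration in $w$, under composition, and under inversion of maps with
uniformly invertible Jacobian. For the last class this follows from the chain rule in Banach
spaces \cite{Potzsche}. Radii are decreased without comment.

The first lemma allows us to work with delta integrals only.

\begin{lemma}
\label{lem:dn}
The functionals $\int_a^b f[x]\Delta t$ with rd-smooth $f$ are the same as the
functionals $\int_a^b g(t,x^\rho,x^\nabla)\nabla t$ with ld-smooth $g$.
\end{lemma}

\begin{proof}
If $x\in\mathcal X$, then $x^\nabla(t)$ equals $x^\Delta(\rho(t))$ at left-scattered points and
$x^\Delta(t-)$ at left-dense points $t>a$. Given $f$, put
$g(t,y,v)=f(\rho(t),y+\nu(t)v,v)$ in the first case, $g(t,y,v)=f(t-,y,v)$ in the second, and
$g(a,\cdot)=f(a,\cdot)$ if $a$ is right-dense. Then $g$ is ld-smooth. Each of the two integrals is the
Lebesgue integral over $\T$ plus a sum over the gaps of $\T$ \cite{CV}. The integrands agree outside a
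countable set, and each gap contributes the same amount to both sums. The converse is symmetric.
\end{proof}

Hence, for any value of $k$, we can write \eqref{fun} as
\begin{equation}
\label{fun2}
\mathcal L(x)=H(\mathcal F(x)),\qquad \mathcal F(x)=\int_a^b f[x](t)\Delta t\in\R^m .
\end{equation}
A function $x\in\mathcal X$ is an \emph{extremal} if the first variation of $\mathcal L$ at $x$ vanishes
on $\mathcal X_0$. The next statement is the Dubois--Reymond lemma \cite{Bohner}, applied to each component.

\begin{theorem}[\cite{DT,MT}]
\label{thm:EL}
A function $x$ is an extremal of \eqref{fun2} if and only if, with $\lambda=\nabla H(\mathcal F(x))$,
the function
\begin{equation}
\label{EL}
\mathcal E(x)(t):=\lambda\cdot f_v[x](t)-\int_a^t\lambda\cdot f_y[x](s)\Delta s
\end{equation}
is constant on $\T^\kappa$.
\end{theorem}

We regard $\mathcal E(x)$ as an element of the Banach space
$\mathcal Y=C_{rd}(\T^\kappa,\R^n)/\R^n$.

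\begin{theorem}[Cauchy--Kovalevskaya, \cite{Petrovsky}]
\label{thm:CK}
Consider a system $\partial_\tau^{n_i}u_i=F_i$, where the $F_i$ are analytic functions of the
independent variables and of the derivatives of each $u_l$ of order at most $n_l$, other than
$\partial_\tau^{n_l}u_l$. For analytic Cauchy data $\partial_\tau^ju_i|_{\tau=0}$, $j<n_i$, in the domain of the $F_i$,
the system has a local analytic solution.
\end{theorem}

We also need a standard general position argument. It is local in $t$, so it also applies
when the target space depends on $t$ through local Lipschitz frames.

\begin{lemma}
\label{lem:gp}
Let $T_t:\R^i\to\R^j$ be linear surjections that depend in a Lipschitz way on $t$ in a compact subset
of $\R$. Let $Z\subset\R^j$ be a finite union of submanifolds of codimension at least two.
Then almost every $u\in\R^i$ satisfies $T_tu\notin Z$ for all $t$.
\end{lemma}

\begin{proof}
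Locally in $t$, complete $T_t$ to an isomorphism $\R^i\to\R^j\times\R^{i-j}$. The exceptional $u$
form a locally Lipschitz image of a subset of $\R\times Z\times\R^{i-j}$, which has dimension less than $i$.
\end{proof}

% ------------------------------------------------

\section{Main results}
\label{sec:main}

We regard \eqref{sys} as an equation on the time scale $\T^\kappa$. If $b$ is left-scattered, then $x(b)$
is recovered from $x^\sigma=x+\mu x^\Delta$. Our standing hypotheses are:
\begin{enumerate}
\item $H$ is a $C^\infty$ function on an open subset of $\R^m$, and $\nabla H\not\equiv0$;
\item $\hat x$ is a solution of \eqref{sys} on $\T$, and $G(t,x,v)$ is rd-smooth near $\hat x$.
\end{enumerate}

\begin{definition}
\label{def:nd}
The solution $\hat x$ is \emph{nondegenerate} if no nonzero solution of the linearized system
$\eta^{\Delta\Delta}=G_x\eta+G_v\eta^\Delta$ satisfies $\eta(t)=\eta^\Delta(t)=0$ at some
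$t\in\T^\kappa$, and none satisfies $\eta(a)=\eta(b)=0$.
\end{definition}

The first requirement is regressivity, and it is automatic on a real interval. The second says that $b$ is not
conjugate to $a$. Interior conjugate points are allowed.

\begin{definition}
\label{def:var}
The functional \eqref{fun2} is \emph{regular} if, for $L=\nabla H(\mathcal F(\hat x))\cdot f$, the matrices
$R_t=(L_{vv}+\mu L_{vy})[\hat x](t)$, $t\in\T^\kappa$, have uniformly bounded inverses.
System \eqref{sys} is \emph{$H$-variational} near $\hat x$ if there is an rd-smooth $f$ such that
\eqref{fun2} is regular and, in a neighborhood of $\hat x$ in $\mathcal X$, its extremals are exactly the
solutions of \eqref{sys}.
\end{definition}

For one integral, regularity is the usual assumption of the continuous and the discrete inverse
problems \cite{Douglas,BFFM}.

\begin{definition}
Fix $\T$ and $\hat x$. The derivatives of $G$ with respect to $(x,v)$ of orders $1,\ldots,s$, taken along
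$\hat x$, form an rd-continuous function of $t$. A statement holds for \emph{generic} $G$ if, for some $s$, it
holds whenever this function belongs to a certain set that is open and dense in the supremum norm.
\end{definition}

Nondegeneracy is generic. Indeed, it suffices to check the first requirement at $t=\max\T^\kappa$. Thus we
need two determinants to be nonzero, and these are analytic functions of $(G_x,G_v)$ that do not vanish
at $(0,0)$. From now on $\hat x$ is nondegenerate.

% ------------------------------------------------

\subsection{A Helmholtz identity}

For $x\in\mathcal X$ put $c(x)=(x(a)-\hat x(a),x(b)-\hat x(b))$. By the implicit function theorem, the
solutions near $\hat x$ form a $C^1_{rd}$-smooth family $X_t(c)$, parametrized by their boundary values
$c=(c_a,c_b)$ near $0\in\R^{2n}$. The symbol $d$ denotes the exterior derivative with respect to $c$, and
$O_j$ stands for $O(|c|^j)$, uniformly in $t$. Put
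\[
Y_t=dX_t(0):\R^{2n}\to\R^n,\qquad V_t=\ker Y_t .
\]
Then $Y_ac=c_a$, $Y_bc=c_b$ and $\dim V_t=n$. Both $Y_t$ and $Y_t^\Delta$ are Lipschitz in $t$. The maps
$(X_t,X_t^\Delta)$ and $(X^\sigma_t,X_t^\Delta)$ are charts near $c=0$, uniformly in $t\in\T^\kappa$.
Therefore the formula
\begin{equation}
\label{prim}
\Phi_t^\Delta(c)=f(t,X_t^\sigma(c),X_t^\Delta(c)),\qquad\Phi_a=0,
\end{equation}
is a bijection between germs of rd-smooth integrands $f$ and germs of $C^1_{rd}$-smooth functions $\Phi$ with $\Phi_a=0$.

For constant $\lambda$, the following lemma is a time-scale form of the classical description by Cartan forms
\cite{CPT,BFFM}.

\begin{lemma}
\label{lem:id}
Let $\lambda(c)\in\R^m$ be smooth. Each $X(c)$ is an extremal of the ordinary integral
$\int_a^b\lambda(c)\cdot f[x]\Delta t$ if and only if there is a $C^1_{rd}$-smooth $p_t(c)\in\R^n$ with
\begin{equation}
\label{id}
\lambda\cdot d\Phi_t=p_t\cdot dX_t-p_a\cdot dX_a,\qquad t\in\T .
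\end{equation}
In this case $p_t=\lambda\cdot f_v[X(c)](t)$ on $\T^\kappa$.
\end{lemma}

\begin{proof}
Identity \eqref{id} holds at $t=a$. Its delta derivative is
\[
(\lambda\cdot f_y)\cdot dX_t^\sigma+(\lambda\cdot f_v)\cdot dX_t^\Delta
=p_t^\Delta\cdot dX_t^\sigma+p_t\cdot dX_t^\Delta .
\]
Since $(X_t^\sigma,X_t^\Delta)$ is a chart, this means that $p=\lambda\cdot f_v$ and
$p^\Delta=\lambda\cdot f_y$, which is the Euler--Lagrange equation.
\end{proof}

% ------------------------------------------------

\subsection{Quadratic models}

We solve \eqref{id} first to lowest order. For $\eta\in\mathcal X$ define $\gamma_\eta(t)\in\R^{2n}$ by
$(Y_t,Y_t^\Delta)\gamma_\eta(t)=(\eta(t),\eta^\Delta(t))$. An rd-continuous family $M_t$ of
symmetric bilinear forms on $\R^{2n}$ defines a quadratic integrand $L$, by
$L[\eta]=\frac12M_t(\gamma_\eta,\gamma_\eta)$, and a form
\[
B(\eta,\zeta)=\int_a^bM_t(\gamma_\eta(t),\gamma_\zeta(t))\Delta t .
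\]
The matrix $R_t=L_{vv}+\mu L_{vy}$ is determined by
\begin{equation}
\label{R}
M_t(c,c')=R_tY_t^\Delta c\cdot Y_t^\Delta c',\qquad c\in V_t,\quad c'\in V_{\sigma(t)} .
\end{equation}
Let $\mathcal J:\mathcal X_0\to\mathcal Y$ be the operator \eqref{EL} of $L$. Its kernel is the null space of
$B$ on $\mathcal X_0$. By the Arzel\`a--Ascoli theorem, $\mathcal J$ differs from $\eta\mapsto R\eta^\Delta$ by a
compact operator. Hence $\mathcal J$ is a Fredholm operator of index zero if $R_t^{-1}$ is bounded.

Fix $1\leq r\leq n$. Let $\Lambda:\R^{2n}\to\R^{r-1}$ be a linear map such that
\begin{equation}
\label{transv}
\Lambda V_t=\R^{r-1}\quad\text{for all }t\in\T,
\end{equation}
and put $K=\ker\Lambda$ and $E_t=K\cap V_t$. Then $\dim E_t=n-r+1$ and $Y_tK=\R^n$.

\begin{definition}
A \emph{model of rank $r$} consists of such a map $\Lambda$, a $C^1_{rd}$ family of linear maps
$P_t:K\to\R^n$, and a family $M_t$ as above, such that $R_t^{-1}$ is bounded, $\mathcal J$ is invertible, and
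\begin{equation}
\label{M}
M_t(\xi,c)=(P_t\xi\cdot Y_tc)^\Delta,\qquad \xi\in K,\quad c\in\R^{2n}.
\end{equation}
\end{definition}

Let $\omega$ be an alternating bilinear form on $K$ that vanishes on every $E_t$, that is, on $E_t\times E_t$.
Let $Q_t:\R^n\to K$ be the right inverse of $Y_t|_K$ with range orthogonal to $E_t$. Define
\begin{equation}
\label{P}
P_t\xi\cdot y=\omega\left(\xi-\tfrac12Q_tY_t\xi,\;Q_ty\right),\qquad y\in\R^n .
\end{equation}
Expanding $\omega(\xi-Q_tY_t\xi,\xi'-Q_tY_t\xi')=0$, we get
\begin{equation}
\label{wr}
P_t\xi\cdot Y_t\xi'-P_t\xi'\cdot Y_t\xi=\omega(\xi,\xi'),\qquad \xi,\xi'\in K .
\end{equation}

\begin{lemma}
\label{lem:model}
Suppose that $\omega$ pairs $E_t$ and $E_{\sigma(t)}$ nondegenerately at every right-scattered $t$.
If $\T$ is infinite, suppose also that there are invertible symmetric matrices $g_t$, continuous on $\T^\kappa$,
with $g_tY_t^\Delta e=P_te$ for all $e\in E_t$. Then $\Lambda$ and $P_t$ belong to a model.
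\end{lemma}

\begin{proof}
By \eqref{wr}, the right-hand side of \eqref{M} is symmetric on $K\times K$. So it remains to define $M_t$ on the
complement $V_t\cap E_t^\perp$ of $K$. For finite $\T$ we do this arbitrarily. For infinite $\T$ we put
$M_t(c,c')=g_tY_t^\Delta c\cdot Y_t^\Delta c'$ there. For $e\in E_t$ and $c'\in V_t$ we then have
\[
M_t(e,c')=P_t^\Delta e\cdot Y_t^\sigma c'+P_te\cdot Y_t^\Delta c'
=g_tY_t^\Delta e\cdot Y_t^\Delta c'+O(\mu(t))|e||c'| .
\]
The space $V_{\sigma(t)}$ is within $O(\mu(t))$ of $V_t$, so \eqref{R} gives $R_t=g_t+O(\mu(t))$.

In both cases $R_t^{-1}$ is bounded outside a finite set of right-scattered points. At each of these points we add
$s\,\Lambda c\cdot\Lambda c'$ to $M_t(c,c')$. This preserves \eqref{M} and rd-continuity. The determinant of the
pairing \eqref{R} becomes a polynomial in $s$. Its coefficient of $s^{r-1}$ is nonzero, by \eqref{transv} and
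because $M_t=-\omega/\mu(t)$ on $E_t\times E_{\sigma(t)}$. Thus $R_t$ is invertible for large $s$.

Finally we add $s\,\Lambda c\cdot\Lambda c'$ at all points and call the resulting form $B_s$. We claim that $B_s$
is nondegenerate on $\mathcal X_0$ for small $s\neq0$. Otherwise there are nonzero $s_j\to0$ and null vectors
$\eta_j$ of $B_{s_j}$ of norm one. Since $\mathcal J$ is Fredholm and $\mathcal J\eta_j\to0$, a subsequence converges
to a nonzero $\eta\in\ker\mathcal J$. Now
\[
0=B_{s_j}(\eta_j,\eta)=s_j\int_a^b\Lambda\gamma_{\eta_j}\cdot\Lambda\gamma_\eta\,\Delta t ,
\]
so $\Lambda\gamma_\eta\equiv0$. In particular $\xi=\gamma_\eta(a)\in K$. By \eqref{M} we have
$B(Y\xi,\zeta)=\int_a^b(P\xi\cdot\zeta)^\Delta\Delta t$, so $Y\xi$ is an extremal of $L$. It has the same value
and delta derivative at $a$ as $\eta$. Since $R_t^{-1}$ is bounded, the Euler--Lagrange equation of $L$ is a linear
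first order system for $(\eta,L_v[\eta])$, and forward uniqueness gives $\eta=Y\xi$. But $\eta\in\mathcal X_0$, so
$\xi=0$. This contradiction proves the claim, and the Fredholm alternative completes the proof.
\end{proof}

Next we bring $H$ into a convenient form. An affine substitution in the integrals is an affine substitution in the
integrands. Hence, to prove that a system is $H$-variational, we may restrict $H$ to an affine subspace.

\begin{lemma}
\label{lem:H}
If $1\leq r\leq r(H)$, then there is an affine subspace, with affine coordinates $z=(z^0,z')\in\R\times\R^{r-1}$,
on which $\nabla H(0)=(1,0)$ and the map $h=H_{z'}/H_{z^0}$ is a submersion at $0$.
\end{lemma}

\begin{proof}
At a point where the maximum in \eqref{rank} is attained, put $g=\nabla H$ and $Q=D^2H$. Let $s=0$ if $g$ is in the
range of $Q$, and $s=1$ otherwise. Then $Q+sgg^{\top}$ has rank $r(H)$. On a generic $r$-dimensional subspace this form is
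nondegenerate and $g$ is nonzero. Restrict $H$ to the parallel affine subspace through the point, and choose
coordinates with $\nabla H(0)=(1,0)$. The new matrix $(\nabla H\,|\,D^2H)$ has rank $r$ at $0$. Hence the last
$r-1$ rows of $D^2H(0)$, which form $dh(0)$, are independent.
\end{proof}

Let $H$ be as in Lemma~\ref{lem:H} and let a model of rank $r$ be given. Fix a linear map
$A=(A^0,A'):\R^{2n}\to\R^r$ with
\begin{equation}
\label{A}
dh(0)A=H_{z'z^0}(0)A^0+H_{z'z'}(0)A'=\Lambda .
\end{equation}
Extend $P_t$ to a $C^1_{rd}$ family of linear maps on $\R^{2n}$. By \eqref{M} there are unique linear maps
$\bar\Phi'_t:\R^{2n}\to\R^{r-1}$ with
\[
P_tc\cdot Y_tc'-P_ac\cdot Y_ac'-\int_a^tM_s(c,c')\Delta s=\Lambda c\cdot\bar\Phi'_t(c') .
\]
Adding $D_t^{\top}\Lambda$ to the extension, with $D_t$ affine in $t$, adds $D_tY_t-D_aY_a$ to $\bar\Phi'_t$. In this way
we arrange that $\bar\Phi'_b=0$. With $\bar\Phi^0_t(c)=\frac12\int_a^tM_s(c,c)\Delta s$ and
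$\bar\Phi=(\bar\Phi^0,\bar\Phi')$ we obtain
\begin{equation}
\label{lin}
d\bar\Phi_t^0+\Lambda c\cdot d\bar\Phi'_t=P_tc\cdot Y_t\,dc-P_ac\cdot Y_a\,dc .
\end{equation}
The next lemma passes from \eqref{lin} to an exact solution of \eqref{id}. The integration along level sets in its proof
extends the classical quadrature for the scalar case \cite{Darboux}.

\begin{lemma}
\label{lem:compl}
There is $\eps_0>0$, depending only on the above data, such that the following holds for $0<\eps<\eps_0$.
Let $F=(F^0,F')$ be smooth, with $F^0=\bar\Phi^0_b+O_3$ and $F'=O_2$. Define $\ell$, $p_a$ and $p_b$ by
\begin{equation}
\label{ell}
\ell(c)=h(Ac+\eps F(c)),\qquad dF^0+\ell\cdot dF'=p_b\cdot dc_b-p_a\cdot dc_a .
\end{equation}
Suppose that, near $c=0$, the form $d(p_a\cdot dc_a)$ vanishes on the level sets of $(X_t,\ell)$ for all $t\in\T\setminus\{a,b\}$.
Then \eqref{sys} is $H$-variational near $\hat x$.

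If moreover $B(\eta,\eta)\geq\frac12\int_a^b|\eta^\Delta|^2\Delta t$ on $\mathcal X_0$, then there is a ball about $\hat x$
in which each solution is the unique minimizer of $\mathcal L$ for its boundary values.
\end{lemma}

\begin{proof}
By \eqref{A} and \eqref{lin} we have $\ell=\Lambda c+O_2$, $p_a=P_ac+O_2$ and $p_b=P_bc+O_2$. With
$\theta_t=(t-a)/(b-a)$, put
\begin{gather*}
\tilde\Phi_t=\bar\Phi_t+\theta_t(F-\bar\Phi_b),\qquad
\tilde p_t=P_tc+(1-\theta_t)(p_a-P_ac)+\theta_t(p_b-P_bc),\\
\varrho_t=d\tilde\Phi^0_t+\ell\cdot d\tilde\Phi'_t-\tilde p_t\cdot dX_t+p_a\cdot dX_a .
\end{gather*}
Then $\varrho_t=O_2$ by \eqref{lin}, and $\varrho_a=\varrho_b=0$. By hypothesis, $\varrho_t$ is closed on the level sets of
$(X_t,\ell)$.

Vector bundles over a compact subset of $\R$ are trivial. So there are linear maps
$\tau_t:\R^{2n}\to\R^{n-r+1}$, continuous in $t$, that are invertible on $E_t$. By approximation we take them polynomial
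in $t$. By \eqref{transv}, $(X_t,\ell,\tau_t)$ is a $C^1_{rd}$-smooth family of charts. Let $S_t$ be the integral of
$\varrho_t$ along the segments, in this chart, that start at $\tau_t=0$ and keep $(X_t,\ell)$ fixed. Then
\[
\varrho_t=dS_t-\beta_t\cdot d\ell-\chi_t\cdot dX_t ,
\]
where $S_t=O_3$, $\beta_t=O_2$ and $\chi_t=O_2$ are $C^1_{rd}$-smooth and vanish for $t=a,b$. Hence
\[
\Phi^0_t=\tilde\Phi^0_t-S_t+\ell\cdot\beta_t,\qquad\Phi'_t=\tilde\Phi'_t-\beta_t,\qquad p_t=\tilde p_t-\chi_t
\]
satisfy \eqref{id} with $\lambda=(1,\ell)$. Moreover $\Phi_a=0$, $\Phi_b=F$, $\Phi^0=\bar\Phi^0+O_3$ and
$\Phi'=\bar\Phi'+O_2$.

Let $\tilde f$ be the integrand that corresponds to $\Phi$ by \eqref{prim}, and put
\[
\mathcal F(x)=Ac(x)+\eps\int_a^b\tilde f[x]\Delta t,\qquad\mathcal L=H\circ\mathcal F .
\]
The term $Ac(x)$ is the integral of $(D_t(x-\hat x))^\Delta$ for a suitable matrix $D_t$ affine in $t$. This integrand is
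affine in $(y,v)$, and it does not contribute to variations in $\mathcal X_0$. Since $\mathcal F(X(c))=Ac+\eps F(c)$, the
gradient of $H$ at this point is a nonzero multiple of $(1,\ell(c))$. By Lemma~\ref{lem:id}, every $X(c)$ is an extremal of
$\mathcal L$.

Along $\hat x$ the Hessian of $\tilde f^0$ is that of the model, so $\mathcal L$ is regular. The first derivatives of
$\tilde f$ along $\hat x$ are determined by $\bar\Phi'$. Hence so is the first variation
$\varphi:\mathcal X_0\to\R^r$ of $\int_a^b\tilde f[x]\Delta t$ at $\hat x$. The second variation of $\mathcal L$ at $\hat x$ is
\begin{equation}
\label{second}
\eps B(\eta,\zeta)+\eps^2D^2H(0)(\varphi\eta,\varphi\zeta),\qquad\eta,\zeta\in\mathcal X_0 .
\end{equation}
Correspondingly, the derivative of $\mathcal E$ on $\mathcal X_0$ is $\eps\mathcal J+\eps^2\mathcal J_1$, where the bounded
operator $\mathcal J_1$ depends on neither $\eps$ nor $F$. It is invertible for small $\eps$. Thus
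$x\mapsto(c(x),\mathcal E(x))$ is a local diffeomorphism from $\mathcal X$ to $\R^{2n}\times\mathcal Y$, and the $X(c)$ are the
only extremals near $\hat x$.

Under the last hypothesis, \eqref{second} is coercive for the norm $(\int_a^b|\eta^\Delta|^2\Delta t)^{1/2}$ when $\eps$ is
small. As a bounded form for this norm, the second variation depends continuously on $x\in\mathcal X$. So in a small
ball $\mathcal L$ is strictly convex on each set of functions with fixed boundary values.
\end{proof}

% ------------------------------------------------

\subsection{Sufficiency of the rank condition}

\begin{theorem}[Every system is $H$-variational if $r(H)\geq n$]
\label{thm:A}
Let $r(H)\geq n$. Then every system \eqref{sys} is $H$-variational near each of its nondegenerate solutions $\hat x$.

Moreover, there is $\delta_n>0$, depending only on $n$, with the following property. If
\[
\delta:=(b-a)\sup|G_v|+(b-a)^2\sup|G_x|\leq\delta_n
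\]
along $\hat x$, then the functional can be chosen so that, in a ball about $\hat x$, each solution is the unique minimizer for its
boundary values.
\end{theorem}

\begin{proof}
We take $r=n$. The level sets of $(X_t,\ell)$ are then curves, and every two-form vanishes on them. So
Lemma~\ref{lem:compl} applies with $F=\bar\Phi_b$, and we only have to construct a model of rank $n$.

For $n\geq2$, the $(n-1)\times n$ matrices of nonmaximal rank have codimension two. By Lemma~\ref{lem:gp}, almost every $\Lambda$ satisfies
\eqref{transv}. For $n=1$ we take $\Lambda=0$. Let $e_t$ be a Lipschitz unit vector spanning $E_t$. Every alternating form
$\omega$ on $K$ vanishes on $E_t$. At a right-scattered point we have $V_t\cap V_{\sigma(t)}=0$, and there are countably many such
points. Hence almost every $\omega$ satisfies $\omega(e_t,e_{\sigma(t)})\neq0$ at all of them.

For $t\in\T^\kappa$ put $u_t=Y_t^\Delta e_t\neq0$ and $w_t=P_te_t$. Since $w_t\cdot y=\omega(e_t,Q_ty)$, the linear map
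$\omega\mapsto w_t$ is onto $\R^n$. We need continuous invertible symmetric matrices with $g_tu_t=w_t$.

If $n=1$, then $w_t\neq0$ for $\omega\neq0$, and we put $g_t=w_t/u_t$. If $n=2$, then by Lemma~\ref{lem:gp} almost every
$\omega$ gives $w_t\neq0$ for all $t$. We identify $\R^2$ with $\mathbb C$ and put $g_t\zeta=w_t\bar\zeta/\bar u_t$. This is a
nonzero multiple of a reflection, so it is symmetric and invertible. If $n\geq3$, then Lemma~\ref{lem:gp}, with target
$\R^n/\R u_t$, shows that for almost every $\omega$ the vectors $u_t$ and $w_t$ are independent for all $t$. We let $g_t$ be
$|w_t|/|u_t|$ times the reflection in the hyperplane orthogonal to $u_t/|u_t|-w_t/|w_t|$.
Lemma~\ref{lem:model} now gives a model, and the first assertion follows.

For the second assertion, rescale time so that $a=0$ and $b=1$, and put $P^0c=c_b-c_a$. With constants depending only on $n$,
\[
Y_t=Y_0+tP^0+O(\delta),\qquad Y_t^\Delta=P^0+O(\delta).
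\]
Let $\Lambda$ consist of the first $n-1$ components of $P^0$. For small $\delta$, condition \eqref{transv} holds and $Q_t$ is bounded in
$C^1_{rd}$. The forms $\omega_t(\xi,\xi')=P^0\xi\cdot Y_t\xi'-P^0\xi'\cdot Y_t\xi$ on $K$ satisfy
$\omega_0-\omega_t=O(\delta)$ in $C^1_{rd}$. Let $P_t$ be the sum of $P^0$ and of the map \eqref{P} built from
$\omega_0-\omega_t$. Then \eqref{wr} holds with $\omega=\omega_0$, and $P_t=P^0+O(\delta)$ in $C^1_{rd}$.

Define $M_t$ by \eqref{M}, and by $M_t(c,c')=Y_t^\Delta c\cdot Y_t^\Delta c'$ on $K^\perp$. The last formula then holds on all of
$\R^{2n}$ up to $O(\delta)$. For small $\delta$ we get $R_t=I+O(\delta)$ and
$B(\eta,\eta)\geq\frac12\int_0^1|\eta^\Delta|^2\Delta t$ on $\mathcal X_0$. Thus we have a model to which the last part of
Lemma~\ref{lem:compl} applies.
\end{proof}

% ------------------------------------------------

\subsection{Necessity of the rank condition}

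Suppose that \eqref{sys} is $H$-variational near $\hat x$. Then \eqref{id} holds with the unit vector
$\lambda(c)=(\nabla H/|\nabla H|)(\Phi_b(c))$. We record two facts, valid for $c$ near $0$ and $t\in\T^\kappa$:
\begin{equation}
\label{facts}
\operatorname{rank}d\lambda\leq r(H)-1,\qquad \ker d\lambda\cap\ker dX_t\cap\ker dp_t=0 .
\end{equation}
The first holds because the range of $d\lambda$ is orthogonal to $\lambda$ and lies in the range of
$(\nabla H\,|\,D^2H)$. The second holds because, on $\ker d\lambda\cap\ker dX_t$, we have
$dp_t=\lambda\cdot(f_{vv}+\mu f_{vy})\,dX_t^\Delta$, and the functional is regular.

\begin{theorem}[A Helmholtz condition for $r(H)<n$]
\label{thm:minors}
If $r(H)<n$ and \eqref{sys} is $H$-variational near a nondegenerate solution, then the $\binom{2n}{n}$ maximal minors of the
$n\times2n$ matrix $Y_t$ are linearly dependent functions of $t\in\T$.
\end{theorem}

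\begin{proof}
We work at $c=0$. By \eqref{facts} there are independent covectors $\Lambda_1,\ldots,\Lambda_{n-2}$ whose span contains the
components of $d\lambda$. The exterior derivative of \eqref{id} shows that the $n$-form
\[
\Psi=\Lambda_1\wedge\cdots\wedge\Lambda_{n-2}\wedge\sum_{i=1}^n dp_t^i\wedge dX_t^i
\]
does not depend on $t$. The common kernel of the $\Lambda_j$ has dimension $n+2$, and by \eqref{facts} the map $(dX_a,dp_a)$ embeds it in
the standard symplectic space $\R^{2n}$. Its image is too large to be isotropic, so $\Psi\neq0$. On the other hand,
$\Psi\wedge dX_t^1\wedge\cdots\wedge dX_t^n=0$ for every $t$. This is a nontrivial linear relation between the minors, with
constant coefficients.
\end{proof}

The conclusion of Theorem~\ref{thm:minors} does not depend on the basis of solutions of the linearized system that is used to form $Y_t$. We now put
\[
n_\T=n-\lfloor n/N\rfloor,
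\]
so that $n_\T=n$ for $n<N\leq\infty$.

\begin{theorem}[Generic systems need rank $n_\T$]
\label{thm:B}
For generic $G$, system \eqref{sys} is not $H$-variational near $\hat x$ for any $H$ with $r(H)<n_\T$.
\end{theorem}

\begin{proof}
We treat infinite and finite time scales separately.

(i) Let $N=\infty$ and $l=\binom{2n}{n}$. Choose $a=t_0<t_1<\cdots<t_l$ in $\T$, with at least two points of $\T$ strictly between
consecutive ones. Here we normalize the fundamental matrix $Y_t$ by its initial values. Let $D$ be the $l\times l$ determinant
formed by the minors of $Y_{t_1},\ldots,Y_{t_l}$. It is an analytic function of $(G_x,G_v)$. By Theorem~\ref{thm:minors} it suffices
to show that $D\not\equiv0$.

The functions $w_j(t)=\int_a^t\int_a^s(\theta-t_{j-1})_+\Delta\theta\,\Delta s$ satisfy $w_j(t_i)=0$ for $i<j$, and $w_j(t_j)>0$.
For small $n\times2n$ matrices $C_j$, the matrix
\[
Y_t=\big(I\,\big|\,(t-a)I\big)+\sum_{j=1}^lw_j(t)C_j
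\]
is the fundamental matrix of a linear system, because the map $(Y_t,Y_t^\Delta)$ is invertible. The tuples $(Y_{t_1},\ldots,Y_{t_l})$
obtained in this way fill an open set. The maximal minors are linearly independent polynomials on the space of
$n\times2n$ matrices, so $D$ does not vanish identically on that set.

(ii) Let $\T=\{t_0<\cdots<t_N\}$, and write the index $k$ for $t_k$. The map $G(t_k,\cdot)$ expresses $X_{k+2}$ through
$(X_k,X_{k+1})$. Hence, constant terms being fixed, the nondegenerate $s$-jets of $G$ correspond homeomorphically to an open set of
$s$-jets of $(X_1,\ldots,X_{N-1})$ at $0$.

Put $r=n_\T-1$, so that $Nr<(N-1)n$. We shall find $s$ and a nonzero polynomial, depending only on $n$ and $N$, that vanishes on
the derivatives of orders $1,\ldots,s$ of $(X_1,\ldots,X_{N-1})$ whenever the system is $H$-variational with $r(H)\leq r$.
By continuity it suffices to prove this vanishing at a dense set of points $c^*$ near $0$. We may therefore assume that the maps
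$\lambda$ and $\psi$ below have constant rank near $c^*$.

Write $\lambda=\tilde\lambda(\ell)$, where $\ell$ is a submersion to $\R^j$, $\tilde\lambda$ is an immersion, and $j\leq r-1$. Put
$S_k=\lambda\cdot\Phi_k$ and $\beta_k=D\tilde\lambda(\ell)^{\top}\Phi_k$. Then \eqref{id} reads
\begin{equation}
\label{alpha}
p_k\cdot dX_k=p_0\cdot dX_0+dS_k-\beta_k\cdot d\ell .
\end{equation}
The form $\vartheta=dS_N-\beta_N\cdot d\ell=\lambda\cdot d\Phi_N$ is a nonvanishing multiple of $d(H\circ\Phi_N)$. So $d\vartheta$
vanishes on $\ker\vartheta$. Now $\vartheta$ is the pullback of the standard contact form of $\R^{2j+1}$ by
$\psi=(\ell,\beta_N,S_N)$. Therefore $d\psi(\ker\vartheta)$ is an isotropic subspace of a contact hyperplane, and
$\operatorname{rank}d\psi\leq j+1$. Thus $\psi=\tilde\psi(u)$, where $u$ has $j+1$ components and $u(c^*)=0$.
The maps $u$ and $\tilde\psi$ determine $\ell$ and $\vartheta$. They also determine $p_0$, because
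$\vartheta=p_N\cdot dc_b-p_0\cdot dc_a$.

Let $0<k<N$. For a constant matrix $C$ and a constant vector $w$, identity \eqref{alpha} is preserved by the substitution
\[
p_k\to p_k+C\ell+w,\qquad S_k\to S_k+(C\ell+w)\cdot X_k,\qquad\beta_k\to\beta_k+C^{\top}X_k .
\]
By \eqref{facts} we can choose $C$ and $w$ so that $(X_k,p_k)$ is a chart at $c^*$ and $p_k(c^*)\neq0$. Let $\alpha_k$ be the form
\eqref{alpha}. Then $d\alpha_k$ is symplectic. The vector field $Z_k$ defined by $\iota_{Z_k}d\alpha_k=\alpha_k$ equals
$p_k\cdot\partial/\partial p_k$ in this chart. So $Z_k(c^*)\neq0$ and $Z_kX_k=0$. The last equation determines the $s$-jet of $X_k$
rationally from the $s$-jet of $\alpha_k$ and the $s$-jet of the restriction of $X_k$ to a coordinate hyperplane through $c^*$
transversal to $Z_k$.

Consequently, the $s$-jet of $(X_1,\ldots,X_{N-1})$ at $c^*$ is a rational function of the $(s+1)$-jets of the following data:
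the components of $u$, $S_k$ and $\beta_k$, $0<k<N$, which are at most $Nr$ functions of $2n$ variables; and a bounded number of
functions of fewer than $2n$ variables. Only finitely many rational maps occur, one for each choice of $j$ and of the hyperplanes. For large
$s$ their domains have dimension at most
\[
Nr\binom{s+1+2n}{2n}+O(s^{2n-1})<(N-1)n\left[\binom{s+2n}{2n}-1\right].
\]
The right-hand side is the number of derivatives in question. Hence the images lie in an algebraic hypersurface, as required.
\end{proof}

Call $H$ \emph{universal} for $\T$ and $n$ if every system \eqref{sys} is $H$-variational near each of its nondegenerate solutions.

\begin{corollary}
\label{cor:univ}
Let $\T$ have more than $n+1$ points. Then $H$ is universal if and only if $r(H)\geq n$. In particular, for any choice of delta and
nabla integrals:
\begin{enumerate}
\item a single integral is universal if and only if $n=1$;
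\item a quotient of two integrals is universal if and only if $n\leq2$;
\item a product of $m$ integrals is universal if and only if $n\leq m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:A} and \ref{thm:B} and Lemma~\ref{lem:dn}. We always have $1\leq r(H)\leq m$. The Hessians of
$z_1/z_2$ and of $z_1\cdots z_m$, $m\geq2$, are invertible at $(1,\ldots,1)$.
\end{proof}

% ------------------------------------------------

\subsection{Time scales with few points}

If $N\leq n$, then $n_\T<n$. We show that the bound of Theorem~\ref{thm:B} is still the right one. The successive Cauchy problems in
the proof follow the scheme of the Cartan--K\"ahler theorem \cite{BCG}.

\begin{theorem}[The rank $n_\T$ suffices for generic analytic systems]
\label{thm:C}
Let $\T$ be finite and let $H$ be analytic, with $r(H)\geq n_\T$. Then for generic $G$, analytic in $(x,v)$, system \eqref{sys} is
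$H$-variational near $\hat x$. The genericity condition involves only $G_x$ and $G_v$.
\end{theorem}

\begin{proof}
Put $r=n_\T$ and $q=n-r+1$, so that $N(q-1)\leq n$. By Theorem~\ref{thm:A} we may assume that $q\geq2$. Rescale time so that
$\T=\{0=t_0<\cdots<t_N=1\}$, and let $\pi(c_a,c_b)=(c_a,0)$.

\emph{Step 1: a model in general position.} We claim that for generic $G$ there is a linear map
$T=(\tau_1,\ldots,\tau_q,\Lambda):\R^{2n}\to\R^q\times\R^{r-1}=\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] $T$ is invertible on each $V_k$. We denote by $e_{k1},\ldots,e_{kq}$ the basis of $E_k$ dual to $\tau_1,\ldots,\tau_q$.
\item[(b)] The vectors $(\tau_q,\Lambda)\pi e_{ki}$ with $0<k<N$ and $i\leq q-1$ are independent. So are the vectors
$\Lambda\pi e_{ki}$ with $0<k<N$ and $i\leq q-2$.
\item[(c)] Some alternating form $\omega$ on $K$ vanishes on each $E_k$ and pairs $E_k$ with $E_{k+1}$ nondegenerately for $k<N$.
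\end{enumerate}

First let $G_x=G_v=0$. Then $V_k=\{(t_kw,(t_k-1)w):w\in\R^n\}$. Take $Tc=c_a+Jc_b$, and let $u_i$ be the standard basis of $\R^n$.
For $0<k<N$ we find
\[
T\pi e_{ki}=(I-s_kJ)^{-1}u_i,\qquad s_k=(1-t_k)/t_k .
\]
The $s_k$ are distinct and nonzero. Since $N(q-1)\leq n$, there is a nilpotent $J$ with independent Jordan chains
$u_i,Ju_i,\ldots,J^{N-1}u_i$, $i\leq q-1$, and with $Ju_{q-1}=u_q$. For this $J$, by Vandermonde's determinant, $u_i$ and the vectors
$(I-s_kJ)^{-1}u_i$ form a basis of the span of the $i$th chain. This gives (b). For $J=-I$ we have (a), and (c) holds with
\begin{equation}
\label{om}
\omega(c,c')=c_b\cdot c'_a-c'_b\cdot c_a .
\end{equation}
Indeed, this form pairs $V_k$ and $V_l$ by $(t_k-t_l)w\cdot w'$. Each of the three properties, with $\omega$ given by \eqref{om}, thus holds on a nonempty
Zariski open set of matrices $J$. We fix a $J$ for which they all hold.

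Now keep $T$ fixed and vary $Y_1,\ldots,Y_{N-1}$. Conditions (a) and (b) are Zariski open. They imply that the restriction map
\begin{equation}
\label{restr}
\textstyle\bigwedge^2K^*\longrightarrow\bigoplus_{k=0}^N\bigwedge^2E_k^*
\end{equation}
is onto. To see this, note first that the $e_{ki}$ with $0\leq k\leq N$ and $i<q$ are independent. Indeed, $(\tau_q,\Lambda)\pi$ annihilates
those with $k=0$ or $k=N$, it is injective on the span of the others, and $V_0\cap V_N=0$. Let $\phi_{ki}\in K^*$ be dual to these vectors.
For $l\neq k$, the restriction of $\phi_{ki}$ to $E_l$ is a multiple of $\tau_q$. So the forms $\phi_{ki}\wedge\tau_q$ and
$\phi_{ki}\wedge\phi_{kj}$ vanish on $E_l$, while their restrictions to $E_k$ span $\bigwedge^2E_k^*$.

The kernel of \eqref{restr} therefore has constant dimension. By Cramer's rule, \eqref{om} extends to an element of this kernel that depends
rationally on the $Y_k$. So (a)--(c) hold on a nonempty Zariski open set of $(Y_1,\ldots,Y_{N-1})$, which proves the claim. By
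Lemma~\ref{lem:model} we have a model of rank $r$.

\emph{Step 2: the equations for $F$.} We shall apply Lemma~\ref{lem:compl}. Put $z=Ac+\eps F$, and use $W=H(z)$ and $z'$ as the
unknown functions. Then $\ell=h(z)$ and $\kappa=H_{z^0}(z)$ are analytic functions of $(W,z')$, and
$dz^0+\ell\cdot dz'=\kappa^{-1}dW$. Composing \eqref{ell} with $\pi$ and differentiating, we get
\begin{equation}
\label{Om}
\Omega:=-d\left(\kappa^{-1}\,dW\circ\pi\right)=\eps\,d(p_a\cdot dc_a)-d\ell\wedge A'\pi ,
\end{equation}
where the last product is summed over the components. Hence we need $\Omega$ to vanish on the level sets of $(X_k,\ell)$, $0<k<N$.
The functions $\tau_1,\ldots,\tau_q$ are coordinates on these sets. We extend the $e_{ki}$ to the corresponding coordinate vector fields,
which depend on $d\ell$. The equations are
\begin{equation}
\label{eqj}
\Omega(e_{kj},e_{ki})=0,\qquad 0<k<N,\quad i<j,
\end{equation}
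for $j=2,\ldots,q$. Let $(\bar W,\bar z')$ correspond to $F=\bar\Phi_b$. For these functions, at $c=0$,
\begin{equation}
\label{Om0}
dW=A^0,\qquad\Omega=\eps\,d(P_ac\cdot dc_a)-\Lambda\wedge A'\pi .
\end{equation}
By \eqref{wr} this form equals $\eps\omega$ on $K$. So $(\bar W,\bar z')$ satisfies \eqref{eqj} at the origin.

Complete $\tau_1,\ldots,\tau_q$ to linear coordinates on $\R^{2n}$. We differentiate the left-hand side of \eqref{eqj}, at the jet of
$(\bar W,\bar z')$ at $0$, with respect to $\partial z'/\partial\tau_j$ in a direction $\zeta\in\R^{r-1}$. The variations of $d\kappa$ and
$d\ell$ are $(H_{z^0z'}\zeta)\tau_j$ and $(H_{z'z'}\zeta)\tau_j$. The first changes $\Omega$ by $(H_{z^0z'}\zeta)\,\tau_j\wedge A^0\pi$. The
second leaves $e_{ki}$ unchanged, and changes $e_{kj}$ by a vector $\dot e$, independent of $\eps$, with $\Lambda\dot e=-H_{z'z'}\zeta$.
By \eqref{Om0} and \eqref{A}, the total variation is
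\begin{equation}
\label{symb}
(H_{z^0z'}\zeta)\,A^0\pi e_{ki}+H_{z'z'}\zeta\cdot A'\pi e_{ki}+O(\eps)|\zeta|
=\zeta\cdot\Lambda\pi e_{ki}+O(\eps)|\zeta| .
\end{equation}
Increasing $\partial^2W/\partial\tau_q^2$ by $w$ changes $\Omega$ by $-w\,\tau_q\wedge\tau_q\pi$. So it changes
$\Omega(e_{kq},e_{ki})$ by $-w\,\tau_q\pi e_{ki}$.

We fix a small $\eps\in(0,\eps_0)$. By (b), \eqref{symb} and the implicit function theorem, for each $j<q$ the system \eqref{eqj} can be solved
analytically for $(N-1)(j-1)$ components of $\partial z'/\partial\tau_j$. For $j=q$ it can be solved for $(N-1)(q-1)$ components of
$(\partial z'/\partial\tau_q,\partial^2W/\partial\tau_q^2)$.

\emph{Step 3: the Cauchy problems.} Let $U_j=\{\tau_{j+1}=\cdots=\tau_q=0\}$. By induction on $j$ we construct an analytic function
$z'=\bar z'+O_2$ near $0$ in $U_j$ such that $\Omega$ vanishes on the level sets of $(X_k,\ell)$ in $U_j$, for $0<k<N$. As long as $j<q$ we keep
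$W=\bar W$ on all of $\R^{2n}$. In $U_1$ the level sets are curves, and we take $z'=\bar z'$.

Let $j\geq2$. At points of $U_j$ the fields $e_{k1},\ldots,e_{kj}$ are tangent to $U_j$. Therefore \eqref{eqj} involves only the restriction of
$z'$ to $U_j$. As Cauchy data on $U_{j-1}$ we take the function $z'$ already constructed and, if $j=q$, the values of $\bar W$ and
$\partial\bar W/\partial\tau_q$. The unknowns for which \eqref{eqj} has not been solved are prescribed, by requiring that their difference from the
barred functions be independent of $\tau_j$. For the other unknowns we have a system as in Theorem~\ref{thm:CK}, of order one in $z'$ and of order
two in $W$. By the uniqueness part of the implicit function theorem, its solution satisfies $z'=\bar z'+O_2$ and $W=\bar W+O_3$.

The Cauchy data leave $\ell$ and the restriction of $\Omega$ unchanged on $U_{j-1}$. On each level set in $U_j$, the closed form $\Omega$ has zero
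contraction with $\partial/\partial\tau_j$, so it is invariant under translation in $\tau_j$. It vanishes on the slice $\tau_j=0$ by the induction
hypothesis. Hence it vanishes on the whole level set, and the induction is complete.

For $j=q$ we obtain $W$ and $z'$ near $0\in\R^{2n}$. Since $\nabla H(0)=(1,0)$, the corresponding $F$ satisfies $F^0=\bar\Phi^0_b+O_3$ and $F'=O_2$.
By \eqref{Om}, Lemma~\ref{lem:compl} applies.
\end{proof}

\begin{remark}
For $N\leq n$ and $n_\T\leq r(H)<n$, we do not decide whether nongeneric or merely smooth systems are $H$-variational.
Theorem~\ref{thm:A} and Corollary~\ref{cor:univ} need neither genericity nor analyticity.
\end{remark}

% ------------------------------------------------

\section{Illustrative examples}
\label{sec:ex}

In the first example the functional can be written down explicitly.

\begin{example}
On the real interval $[0,1]$ consider
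\begin{equation}
\label{ex1}
x_1''+x_2'=0,\qquad x_2''+x_2=0,
\end{equation}
a standard example of a system without a Lagrangian \cite{HU}. Its solutions are nondegenerate, and a basis of them gives
\[
Y_t=\begin{pmatrix}1&t&\cos t&-\sin t\\0&0&\sin t&\cos t\end{pmatrix}.
\]
The minors are $0$, $\sin t$, $\cos t$, $t\sin t$, $t\cos t$ and $1$. The only relation between them is the vanishing of the first. So the
form $\Psi$ in the proof of Theorem~\ref{thm:minors} would be decomposable, whereas for $n=2$ it is symplectic. Hence one integral is not enough.

Two integrals are enough. Let
\[
\mathcal L(x)=\int_0^1\left[(x_1'+x_2)^2+(x_2')^2-x_2^2\right]dt-\left(\int_0^1(x_1'+x_2)\,dt\right)^2 .
\]
Put $u=x_1'+x_2$ and let $\bar u$ be its mean value. The Euler--Lagrange equations are $u'=0$ and $x_2''+x_2=u-\bar u$, and they are
equivalent to \eqref{ex1}. The quadratic form $\mathcal L$ is positive definite on $\mathcal X_0$, so each solution is the global minimizer for its
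boundary values. By Corollary~\ref{cor:univ}, near any given solution \eqref{ex1} is also the Euler--Lagrange system of a quotient.
\end{example}

We next give, for each $n$, a damped linear system that needs exactly $n$ integrals.

\begin{example}
Let $\T$ be the real interval $[0,b]$. Write $\prod_{j=1}^{2n}(s+2^j)=s^{2n}+\sum_{l<2n}\alpha_ls^l$ and consider
\[
x_i''=x_{i+1}\quad(i<n),\qquad x_n''=-\sum_{i=1}^n\left(\alpha_{2i-2}x_i+\alpha_{2i-1}x_i'\right).
\]
The functions $e^{-2^jt}(1,4^j,\ldots,4^{j(n-1)})$, $j=1,\ldots,2n$, form a basis of solutions. The minor that corresponds to a set $I$ of $n$ indices is a
nonzero Vandermonde determinant times $\exp(-t\sum_{j\in I}2^j)$. The exponents are distinct, so the minors are linearly independent. By analyticity,
the solutions are nondegenerate for all $b>0$ outside a discrete set. For such $b$, Theorems~\ref{thm:A} and \ref{thm:minors} show that the system is
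$H$-variational near a solution if and only if $r(H)\geq n$.
\end{example}

The last example shows how the answer changes with the time scale.

\begin{example}
Let $\T=\{0,1/N,\ldots,1\}$. By Theorems~\ref{thm:B} and \ref{thm:C}, the least number of integrals that locally represent a generic analytic system of
$n=6$ equations is
\[
\begin{array}{c|cccc}
N&2&3&4,5,6&\geq7\\ \hline
n_\T&3&4&5&6
\end{array}
\]
On the time scale $\{0,\frac12,1\}$, which is used in the examples of \cite{DT}, we have $n_\T=\lceil n/2\rceil$. There a generic analytic system is
locally represented by a regular quotient of a delta and a nabla integral if and only if $n\leq4$. On a real interval the corresponding condition is $n\leq2$.
\end{example}

% ------------------------------------------------

\begin{thebibliography}{99}

\bibitem{BFFM}
M. Barbero-Li\~n\'an, M. Farr\'e Puiggal\'i, S. Ferraro and D. Mart\'in de Diego,
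The inverse problem of the calculus of variations for discrete systems,
J. Phys. A {\bf 51} (2018), 185202. arXiv:1708.04123.

\bibitem{Bateman}
H. Bateman, On dissipative systems and related variational principles,
Phys. Rev. {\bf 38} (1931), 815--819.

\bibitem{Bohner}
M. Bohner, Calculus of variations on time scales,
Dynam. Systems Appl. {\bf 13} (2004), 339--349.

\bibitem{BP}
M. Bohner and A. Peterson, {\it Dynamic equations on time scales},
Birkh\"auser, Boston, 2001.

\bibitem{BCG}
R. L. Bryant, S. S. Chern, R. B. Gardner, H. L. Goldschmidt and P. A. Griffiths,
{\it Exterior differential systems}, Springer, New York, 1991.

\bibitem{CV}
A. Cabada and D. R. Vivero, Expression of the Lebesgue $\Delta$-integral on time scales
as a usual Lebesgue integral; application to the calculus of $\Delta$-antiderivatives,
Math. Comput. Modelling {\bf 43} (2006), 194--207.

\bibitem{CLP}
E. Castillo, A. Luce\~no and P. Pedregal, Composition functionals in calculus of variations.
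Application to products and quotients, Math. Models Methods Appl. Sci. {\bf 18} (2008), 47--75.

\bibitem{CPT}
M. Crampin, G. E. Prince and G. Thompson, A geometrical version of the Helmholtz conditions
in time-dependent Lagrangian dynamics, J. Phys. A {\bf 17} (1984), 1437--1447.

\bibitem{Darboux}
G. Darboux, {\it Le\c{c}ons sur la th\'eorie g\'en\'erale des surfaces}, Vol.~III,
Gauthier-Villars, Paris, 1894.

\bibitem{Douglas}
J. Douglas, Solution of the inverse problem of the calculus of variations,
Trans. Amer. Math. Soc. {\bf 50} (1941), 71--128.

\bibitem{DMT}
M. Dryl, A. B. Malinowska and D. F. M. Torres, An inverse problem of the calculus of variations
on arbitrary time scales, arXiv:1401.8232 (2014).

\bibitem{DT}
M. Dryl and D. F. M. Torres, The delta-nabla calculus of variations for composition functionals
on time scales, Int. J. Difference Equ. {\bf 8} (2013), 27--47. arXiv:1211.4368.

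\bibitem{DT2}
M. Dryl and D. F. M. Torres, Necessary condition for an Euler--Lagrange equation on time scales,
arXiv:1403.3252 (2014).

\bibitem{DT3}
M. Dryl and D. F. M. Torres, Direct and inverse variational problems on time scales: a survey,
arXiv:1601.05111 (2016).

\bibitem{GK}
D. M. Gitman and V. G. Kupriyanov, On the action principle for a system of differential equations,
arXiv:0710.4532 (2007).

\bibitem{HU}
S. Hojman and L. F. Urrutia, On the inverse problem of the calculus of variations,
J. Math. Phys. {\bf 22} (1981), 1896--1903.

\bibitem{KM}
B. S. Kruglikov and V. S. Matveev, Almost every path structure is not variational,
arXiv:2203.15029 (2022).

\bibitem{MT}
A. B. Malinowska and D. F. M. Torres, Euler--Lagrange equations for composition functionals
in calculus of variations on time scales, Discrete Contin. Dyn. Syst. {\bf 29} (2011), 577--593.

\bibitem{Petrovsky}
I. G. Petrovsky, {\it Lectures on partial differential equations}, Interscience, New York, 1954.

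\bibitem{Potzsche}
C. P\"otzsche, Chain rule and invariance principle on measure chains,
J. Comput. Appl. Math. {\bf 141} (2002), 249--254.

\bibitem{PMM}
G. E. Prince, T. Mestdag and D. Mart\'in de Diego, Variational inverse problems for second order ODEs
with and without constraints, arXiv:2606.05550 (2026).

\bibitem{Tonti}
E. Tonti, Variational formulation for every nonlinear problem,
Internat. J. Engrg. Sci. {\bf 22} (1984), 1343--1371.

\end{thebibliography}

\end{document}
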